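\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{\sf Regret of Thompson Variable Selection via Posterior Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson Variable Selection (TVS) is a bandit algorithm which searches for relevant predictors by playing random subsets of them. Liu and Ro\v{c}kov\'a showed that its regret is logarithmic even when the mean reward of a variable depends on the subset being played. We give a short proof of their theorem. For each variable we follow a single ratio of two posterior probabilities. By Bayes' rule, this ratio contracts in expectation whenever the variable is played, and the regret bound follows from two telescoping sums. The proof needs no concentration inequality, no estimate of a beta or binomial tail and no stopping time. It gives smaller, explicit constants and covers every beta prior. We also correct the accompanying consistency statement.
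\end{abstract}

\noindent{\bf Keywords:} {\it Combinatorial Bandits, Posterior Odds, Regret, Supermartingale, Thompson Sampling, Variable Selection}

\section{Learning Which Variables Matter}\label{sec:intro}

When there are too many predictors to fit a flexible regression model to all of them, one can fit it to small subsets and learn from the results which subsets to try next. Thompson Variable Selection (Liu and Ro\v{c}kov\'a, 2023) does this by posterior sampling (Thompson, 1933), with one bandit arm for each predictor. How useful a predictor appears depends on the other predictors in the fit, so the successive rewards of an arm need be neither independent nor identically distributed. The main theorem of Liu and Ro\v{c}kov\'a (their Theorem 1\footnote{Statement numbers refer to the arXiv versions of the cited papers.}) says that the regret is nevertheless logarithmic in time, provided that a gap separates signal from noise.

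Their proof builds on Agrawal and Goyal (2012, 2013) and Wang and Chen (2018). It splits the regret according to four events and controls three things: the deviations of empirical means, the deviations of posterior samples, and the waiting times between plays of a signal arm. The last is the hardest. As in Lemma 4 of Agrawal and Goyal (2013), an expected inverse posterior probability is written as a binomial sum, cut into four ranges and bounded with the estimates of Je\v{r}\'abek (2004). A further extremal lemma deals with the varying reward probabilities.

This paper replaces all of these steps with one calculation about a single Bayesian update. Several earlier ideas go into it. The closest is due to Liu and Li (2016, Lemma 1), who observed that, for a countable family of models, the inverse posterior mass of the true model is a martingale under Thompson sampling. They combined this with the drift of its logarithm to obtain $\sqrt T$ regret bounds for two models. Charging mistakes to plays of a good arm, at a rate given by posterior odds, comes from Agrawal and Goyal (2013, Lemma 1); see also Bubeck and Liu (2013). Updating the posterior mass of a set through the predictive distribution restricted to that set is a device of Walker (2004). Likelihood ratios whose mean is at most one under a third distribution are familiar from the theory of misspecified models (Kleijn and van der Vaart, 2006).

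In TVS an arm has no single true parameter and the prior has no atoms. We therefore use, in place of the true model, \emph{an interval lying strictly inside the gap}. This interval contains none of the arm's mean rewards, but each of its points explains the rewards better than any point on the wrong side of the selection threshold. The martingale identity then becomes a strict contraction, which can simply be summed over time.

Section \ref{sec:tvs} recalls the algorithm and the bound to be proved. Section \ref{sec:odds} establishes the contraction, Section \ref{sec:regret} states its consequences, and Section \ref{sec:discussion} comments on their scope. The two summations are carried out in the Appendix.

\section{Thompson Variable Selection Revisited}\label{sec:tvs}

There are $p$ arms, each initialized at $a_i(1)=a>0$ and $b_i(1)=b>0$. Round $t=1,2,\dots$ has three steps.
\begin{description}
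\item[Choose.] Draw $\theta_i(t)\sim\mathrm{Beta}(a_i(t),b_i(t))$ for each $i$ and play $\mS_t=\{i:\theta_i(t)\geq 1/2\}$.
\item[Reward.] Observe $\gamma_i^t\in\{0,1\}$ for each $i\in\mS_t$.
\item[Update.] For $i\in\mS_t$, set $a_i(t+1)=a_i(t)+\gamma_i^t$ and $b_i(t+1)=b_i(t)+1-\gamma_i^t$. Leave the other arms unchanged.
\end{description}
Let $\mF_t$ be the history before round $t$ and write $\E_t=\E[\,\cdot\mid\mF_t]$. The mean rewards depend on the subset played,
\[
\Prob(\gamma_i^t=1\mid\mF_t,\mS_t)=\theta_i(\mS_t)\qquad\text{for } i\in\mS_t,
\]
and the rewards within a round may be arbitrarily dependent. The expected global reward of a subset is
\[
r(\mS)=\sum_{i\in\mS}\left[\theta_i(\mS)\log\frac{C+1}{C}-\log\frac1C\right],\qquad C=\frac{\sqrt5-1}{2},
\]
where this value of $C$ corresponds to the threshold $1/2$ in the Choose step. Let $\mS^\star$ maximize $r$ and put $q^\star=|\mS^\star|$. Arms in $\mS^\star$ are \emph{signal} arms and the others are \emph{noise} arms. The regret and the largest reward gap are
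\[
Reg(T)=\E\sum_{t=1}^T[r(\mS^\star)-r(\mS_t)],\qquad
\Delta_{\max}=\max_{\mS}\,[r(\mS^\star)-r(\mS)].
\]

\begin{assumption}\label{ass:gap}
There is an $\alpha\in(0,1/2)$ such that, whenever $i\in\mS$,
\[
\theta_i(\mS)\geq\tfrac12+\alpha\quad\text{if } i\in\mS^\star,\qquad\qquad
\theta_i(\mS)\leq\tfrac12-\alpha\quad\text{if } i\notin\mS^\star.
\]
\end{assumption}

This is implied by the \emph{strong identifiability} of Liu and Ro\v{c}kov\'a, which has strict inequalities and also requires $\theta_i(\mS^\star)\geq\theta_i(\mS)$ for signal arms. Under strong identifiability, their theorem states that
\begin{equation}\label{eq:LR}
Reg(T)\leq\Delta_{\max}\left[\frac{8p\log T}{\alpha^2}+c(\alpha)\,q^\star+\left(2+\frac{4}{\alpha^2}\right)p\right],
\end{equation}
where, for some constants $C_1,C_2>0$,
\[
c(\alpha)=\left(C_1+C_2\frac{1-2\alpha}{32\alpha}\right)\frac{\e^{-4\alpha}}{1-\e^{-\alpha^2/2}}
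+\frac{8}{\alpha^2(\e^{2\alpha}-1)}+\frac{\e^{-1}}{1-\e^{-\alpha/8}}
+\left\lceil\frac8\alpha\right\rceil\left(3+\frac1\alpha\right).
\]
The bound \eqref{eq:LR} concerns the uniform prior $a=b=1$, which is used throughout their proof. A bound for general priors has to depend on the prior: with a single noise arm and with $b$ and $T$ fixed, the regret tends to $T\Delta_{\max}$ as $a\to\infty$.

\section{Posterior Odds as a Supermartingale}\label{sec:odds}

Fix an arm $i$, which we mostly suppress from the notation. Let $\Pi_t$ be the distribution $\mathrm{Beta}(a_i(t),b_i(t))$, so that the arm is played with conditional probability
\[
P_t=\Prob(i\in\mS_t\mid\mF_t)=\Pi_t([\tfrac12,1]).
\]
Let $H$ be the half of $[0,1]$ in which a draw leads to the wrong decision, and let $W$ be the middle half of the gap on the other side:
\[
\begin{array}{lll}
H=[0,\frac12), & W=[\frac12+\frac\alpha4,\ \frac12+\frac{3\alpha}4] &\quad\text{for a signal arm},\\[6pt]
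H=[\frac12,1], & W=[\frac12-\frac{3\alpha}4,\ \frac12-\frac\alpha4] &\quad\text{for a noise arm}.
\end{array}
\]
The quantity we follow is the posterior odds
\[
Z_t=\frac{\Pi_t(H)}{\Pi_t(W)}.
\]
Each $Z_t$ takes finitely many values, all positive, so the expectations below are finite. We write $z_i=Z_1$ for the prior odds. Under the uniform prior, $z_i=1/\alpha$.

\begin{lemma}\label{lem:drift}
Let $\kappa=3\alpha^2/4$. Under Assumption \ref{ass:gap}, every arm satisfies
\[
\E_t[Z_t-Z_{t+1}]\geq\kappa P_tZ_t .
\]
\end{lemma}

\begin{proof}
Condition on $\mF_t$ and $\mS_t$. If $i\notin\mS_t$, then $Z_{t+1}=Z_t$. Suppose that $i\in\mS_t$. Put $\mu=\theta_i(\mS_t)$, and let $x$ and $y$ be the means of $\Pi_t(\cdot\mid H)$ and $\Pi_t(\cdot\mid W)$. Up to a normalizing constant, which cancels in the odds, the update multiplies the density at $\theta$ by $\theta$ after a success and by $1-\theta$ after a failure. It therefore multiplies $Z_t$ by $x/y$ or by $(1-x)/(1-y)$, and the expected multiplier is
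\[
\mu\,\frac xy+(1-\mu)\,\frac{1-x}{1-y}=1-\frac{(y-x)(\mu-y)}{y(1-y)}.
\]
For either type of arm, the points $x,\frac12,y,\mu$ are in monotone order and $|\mu-\frac12|\geq\alpha$. With $u=|y-\frac12|\in[\alpha/4,3\alpha/4]$, this gives
\[
(y-x)(\mu-y)\geq u(\alpha-u)\geq 3\alpha^2/16 .
\]
Since $y(1-y)\leq1/4$, the expected multiplier is at most $1-\kappa$. Now average over $\mS_t$, which contains $i$ with probability $P_t$.
\end{proof}

\section{Regret Analysis}\label{sec:regret}

Summing the expected decrements of $Z_t$ bounds how often a signal arm is left out. Summing those of $\log(Z_t+\varepsilon)$, for a small $\varepsilon>0$, bounds how often a noise arm is played. Together they give the main result.

\begin{theorem}\label{thm:regret}
Under Assumption \ref{ass:gap}, for all $a,b>0$ and $T\geq1$,
\begin{equation}\label{eq:general}
Reg(T)\leq\Delta_{\max}\left[\sum_{i\in\mS^\star}\frac{4z_i}{3\alpha^2}
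+\sum_{i\notin\mS^\star}\left(\frac{4\log(1+T)}{3\alpha^2}+z_i\right)\right].
\end{equation}
In particular, for $a=b=1$,
\begin{equation}\label{eq:uniform}
Reg(T)\leq\Delta_{\max}\left[\frac{4q^\star}{3\alpha^3}
+(p-q^\star)\left(\frac{4\log(1+T)}{3\alpha^2}+\frac1\alpha\right)\right],
\end{equation}
and \eqref{eq:LR} holds for every choice of $C_1,C_2>0$.
\end{theorem}

\noindent\emph{Proof.} See Appendix \ref{app:regret}.
\medskip

A separate question is whether the algorithm settles on $\mS^\star$. Theorem 2 of Liu and Ro\v{c}kov\'a asserts that, almost surely, $\mS_t=\mS^\star$ for all large $t$. This fails as soon as there is a noise arm, because TVS never stops exploring, a property known for Thompson sampling in other settings (May et al., 2012).\footnote{The argument given for noise arms replaces a sum over rounds by a sum over values of the play count, although one value of that count can persist for many rounds.} Consistency does hold for the model that TVS \emph{reports},
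\[
\widehat\mS_t=\{i:\pi_i(t)\geq1/2\},\qquad \pi_i(t)=\frac{a_i(t)}{a_i(t)+b_i(t)}.
\]
The corrected statement below plays no part in the proof of Theorem \ref{thm:regret}.

\begin{theorem}\label{thm:consistency}
Under Assumption \ref{ass:gap}, for all $a,b>0$, the following hold almost surely:
\begin{enumerate}
\item[(a)] $\mS^\star\subseteq\mS_t$ for all large $t$;
\item[(b)] every arm is played infinitely often;
\item[(c)] $\widehat\mS_t=\mS^\star$ for all large $t$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix \ref{app:consistency}.

\section{Discussion}\label{sec:discussion}

The main obstacle in analyzing Thompson sampling is that a good arm can be unlucky early on and then go unplayed for a long time. In the present argument this case needs no separate treatment. When the play probability $P_t$ of a signal arm is small, its odds $Z_t$ are correspondingly large, and the expected decrease in Lemma \ref{lem:drift} is still at least $\kappa$ times the probability of missing the arm.

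Dependence among rewards also causes no extra work, because the lemma concerns one update at a time. The bounds on the number of mistakes (Lemmas \ref{lem:signal} and \ref{lem:noise}) hold with the same proofs if the mean rewards depend on the entire history, as long as they respect the gap. The beta family is inessential too: any prior that gives positive mass to $H$ and $W$, updated by Bayes' rule, will do. We chose $W$ for simplicity and do not claim that the factor $4/3$ or the order $\alpha^{-3}$ in \eqref{eq:uniform} is optimal. The latter is also the order of $c(\alpha)$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Agrawal, S. and N. Goyal (2012). Analysis of Thompson sampling for the multi-armed bandit problem. \emph{Conference on Learning Theory}. arXiv:1111.1797.

Agrawal, S. and N. Goyal (2013). Further optimal regret bounds for Thompson sampling. \emph{Artificial Intelligence and Statistics}. arXiv:1209.3353.

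Bubeck, S. and C.-Y. Liu (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. \emph{Advances in Neural Information Processing Systems}. arXiv:1304.5758.

Je\v{r}\'abek, E. (2004). Dual weak pigeonhole principle, Boolean complexity, and derandomization. \emph{Annals of Pure and Applied Logic} 129, 1--37.

Kleijn, B. J. K. and A. W. van der Vaart (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Annals of Statistics} 34, 837--877.

Liu, C.-Y. and L. Li (2016). On the prior sensitivity of Thompson sampling. \emph{Algorithmic Learning Theory}. arXiv:1506.03378.

Liu, Y. and V. Ro\v{c}kov\'a (2023). Variable selection via Thompson sampling. \emph{Journal of the American Statistical Association} 118, 287--304. arXiv:2007.00187.

May, B. C., N. Korda, A. Lee and D. S. Leslie (2012). Optimistic Bayesian sampling in contextual-bandit problems. \emph{Journal of Machine Learning Research} 13, 2069--2106.

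Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 285--294.

Walker, S. (2004). New approaches to Bayesian consistency. \emph{Annals of Statistics} 32, 2028--2043.

Wang, S. and W. Chen (2018). Thompson sampling for combinatorial semi-bandits. \emph{International Conference on Machine Learning}. arXiv:1803.04623.

\endgroup

\appendix

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

We work under Assumption \ref{ass:gap}, with the notation of Section \ref{sec:odds}.

\begin{lemma}\label{lem:signal}
A signal arm satisfies $\sum_{t=1}^T\Prob(i\notin\mS_t)\leq z_i/\kappa$.
\end{lemma}

\begin{proof}
Here $\Pi_t(H)=1-P_t$ and $\Pi_t(W)\leq P_t$, so $1-P_t\leq P_tZ_t$. By Lemma \ref{lem:drift},
\[
\kappa\sum_{t=1}^T\E[1-P_t]\leq\sum_{t=1}^T\E[Z_t-Z_{t+1}]\leq z_i .\qedhere
\]
\end{proof}

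\begin{lemma}\label{lem:noise}
A noise arm satisfies $\sum_{t=1}^T\Prob(i\in\mS_t)\leq \kappa^{-1}\log(1+T)+z_i$.
\end{lemma}

\begin{proof}
Here $P_t=\Pi_t(H)\leq Z_t$. Put $\varepsilon=z_i/T$. By concavity of the logarithm and Lemma \ref{lem:drift},
\[
\E_t\log\frac{Z_t+\varepsilon}{Z_{t+1}+\varepsilon}
\geq\frac{\E_t[Z_t-Z_{t+1}]}{Z_t+\varepsilon}
\geq\kappa\left(P_t-\frac{\varepsilon P_t}{Z_t+\varepsilon}\right)
\geq\kappa(P_t-\varepsilon).
\]
Take expectations and sum over $t$. Since $Z_{T+1}>0$,
\[
\kappa\left(\sum_{t=1}^T\E P_t-z_i\right)\leq\log\frac{z_i+\varepsilon}{\varepsilon}=\log(1+T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
A round costs nothing if $\mS_t=\mS^\star$. Otherwise it costs at most $\Delta_{\max}$, and it omits a signal arm or includes a noise arm. Hence
\[
Reg(T)\leq\Delta_{\max}\sum_{t=1}^T\left[\sum_{i\in\mS^\star}\Prob(i\notin\mS_t)+\sum_{i\notin\mS^\star}\Prob(i\in\mS_t)\right].
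\]
Lemmas \ref{lem:signal} and \ref{lem:noise} give \eqref{eq:general}, and $z_i=1/\alpha$ gives \eqref{eq:uniform}.

It remains to compare \eqref{eq:uniform} with \eqref{eq:LR}. All four terms of $c(\alpha)$ are positive, and $\e^{2\alpha}-1\leq4\alpha$ for $0<\alpha<1/2$. The second term alone therefore gives $c(\alpha)\geq2/\alpha^3>4/(3\alpha^3)$. Finally, $\log(1+T)\leq1+\log T$ and $1/\alpha\leq1/\alpha^2$ yield
\[
\frac{4\log(1+T)}{3\alpha^2}+\frac1\alpha
\leq\frac{4\log T+7}{3\alpha^2}
\leq\frac{8\log T}{\alpha^2}+2+\frac{4}{\alpha^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:consistency}}\label{app:consistency}

(a) The bound in Lemma \ref{lem:signal} does not depend on $T$. The total number of rounds that omit a given signal arm thus has finite mean and is almost surely finite.

\medskip\noindent
(b) The posterior of an arm stays fixed until the arm is played. Given $\mF_t$, the probability that it goes unplayed in rounds $t,\dots,t+k-1$ is therefore $(1-P_t)^k$. This tends to zero as $k\to\infty$, because $P_t>0$. So for every $t$ the arm is almost surely played at or after round $t$.

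\medskip\noindent
(c) Let $N_t$ count the plays of arm $i$ in rounds $1,\dots,t$. Put $D_t=\gamma_i^t-\theta_i(\mS_t)$ if $i\in\mS_t$, and $D_t=0$ otherwise. Given $\mF_t$ and $\mS_t$, the count $N_t$ is known and $D_t$ has mean zero. Hence $\sum_{k\leq t}D_k/(1+N_k)$ is a martingale. Its second moment is at most $\sum_{n\geq1}(1+n)^{-2}$, so it converges almost surely. By (b), $N_t\to\infty$, and Kronecker's lemma gives $\sum_{k\leq t}D_k=o(N_t)$. Consequently, almost surely,
\[
\pi_i(t+1)=\frac{1}{N_t}\sum_{k\leq t:\ i\in\mS_k}\theta_i(\mS_k)+o(1).
\]
The average on the right is at least $1/2+\alpha$ for a signal arm and at most $1/2-\alpha$ for a noise arm. As there are finitely many arms, $\widehat\mS_t=\mS^\star$ for all large $t$. \qed

\end{document}
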